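\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newtheorem{teo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\title{Rounds versus Vectors for Distributed Variational Inequalities\\ under Schatten Similarity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A server that solves a distributed monotone variational inequality pays for
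synchronization rounds and for transmitted vectors. We determine the trade-off
between the two for methods that request operator values and products with the
Jacobian or its transpose at feasible points, with free local computation.
Suppose that the difference between the global Jacobian and the server's is
bounded and $\nu$-H\"older in the Schatten $p$-norm, with constant $\beta$, on a
set of diameter $D$. For all $p\in[1,\infty]$ and $\nu\in[0,1]$, the best
dimension-free gap after $R$ rounds and $V\ge R$ vectors is
\[
  \frac{\beta D^2}{R}\Bigl(V^{-1/p}+R^{-3\nu/2}\Bigr),
\]
up to a factor $R^{o(1)}$ that is polylogarithmic when $p\nu\ge1$. For
deterministic methods $V$ has to be replaced by $R$. Extra bandwidth therefore
improves the exponent of the rate exactly when $p<\infty$, $p\nu>2/3$, and
randomization is allowed. Under the usual operator-norm similarity in dimension
$d$, beating the first-order rate $\beta D^2/R$ by more than a constant takes
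$\Omega(d)$ vectors, the cost of a full Jacobian, already for bilinear games.
\end{abstract}

\noindent\textbf{Keywords:} variational inequality, distributed optimization,
similarity, Jacobian--vector product, Schatten norm, lower bounds

\section{Introduction}

Traffic assignment, market games and adversarial training all seek a point at
which no participant gains by moving. Such a point solves a variational
inequality (VI)~\cite{fp}. When the data are spread over many machines, the
network charges twice: once for every synchronization and once for every scalar
sent. This paper is about the exchange rate between the two charges.

Let $\Z\subset\R^d$ be nonempty, compact and convex, of diameter at most $D$.
Let $F$ be continuous and monotone on $\Z$, so that $\ip{F(x)-F(y)}{x-y}\ge0$.
The VI asks for $z^\star\in\Z$ with $\ip{F(z^\star)}{z-z^\star}\ge0$ for all
$z\in\Z$. A candidate $\widehat z\in\Z$ is judged by
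\[
  \Gap(\widehat z):=\sup_{z\in\Z}\ip{F(z)}{\widehat z-z}.
\]

With $T$ values of a Lipschitz operator, extragradient methods reach a gap of
order $T^{-1}$~\cite{nem04}. With full Jacobians, assumed Lipschitz, the
classical rate is $T^{-3/2}$~\cite{ms}. The optimal one has recently been
identified as $T^{-5/2}$~\cite{zhang,xzhang,jy}. Quasi-Newton and lazy-Jacobian
methods lie in between, with gains that depend on the dimension~\cite{jm,lazy}.
A Jacobian error of operator norm $\delta$ adds $\delta D^2/T$ to the classical
guarantee~\cite{viji}.

In a distributed problem $F=\sum_{i=1}^Mw_iF_i$ is a weighted average, and the
server holds $F_1$. The unknown part is the residual $G:=F-F_1$. Under the
similarity condition $\norm{\nabla G}_{\op}\le\beta$, first-order methods pay
for $\beta$ instead of the Lipschitz constant of $F$~\cite{bez,kov}, and the
benchmark after $R$ rounds is $\beta D^2/R$. Obzherin et al.~\cite{src} recover
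the rate $T^{-3/2}$ in outer iterations while sending only vectors. They test a
model of $\nabla G$ along each step and correct it when the test fails. One
iteration may, however, need $d$ sequential Jacobian--vector products. They
leave open how much curvature information has to be communicated, and they
observe that rounds and volume can rank methods differently.

Their bound on failed tests involves the Frobenius norm of the model error.
This suggests measuring similarity by all singular values of $\nabla G$.
Spectral decay is known to save sequential queries in
minimization~\cite{liu} and in bilinear games~\cite{kos}. For nonlinear VIs
with two separate budgets it leads to three questions.

\begin{center}
\begin{minipage}{0.92\linewidth}
\centering\itshape
How many vectors are needed to beat the first-order rate in rounds?

Does a residual Jacobian of low effective rank help by itself?

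Can a number of vectors independent of $d$ replace full Jacobians?
\end{minipage}
\end{center}

\paragraph*{Main Contributions.}
We work in the query model of Section~\ref{sec:setup} and assume that
$\nabla G$ is bounded and $\nu$-H\"older in the Schatten $p$-norm.
\begin{itemize}
\item \textbf{The price of curvature (Section~\ref{sec:volume}).} With $R$ rounds
and $V$ vectors, every randomized method has gap $\Omega(\beta D^2/(RV^{1/p}))$
on some bilinear game of dimension $O(V)$. For $p=\infty$ this supplies the
lower bound asked for in~\cite{src}, within the communication primitives used
there.

\item \textbf{Low rank needs smoothness (Section~\ref{sec:rounds}).} In high
dimension the gap is $\widetilde\Omega(\beta D^2R^{-1-3\nu/2})$, even for the
nuclear norm and even if full Jacobians are sent. For $\nu=0$ no Schatten norm
improves on the first-order rate by more than logarithms. The proof constructs
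a monotone substitute for the softmax that puts no weight beyond the maximizer.

\item \textbf{A method that meets both bounds
(Sections~\ref{sec:method} and~\ref{sec:end}).} It applies the residual idea
recursively and learns only differences of Jacobians at nearby points. Together
with the lower bounds, it determines the dimension-free minimax gap for all
$V\ge R$, $p$ and $\nu$, up to $R^{o(1)}$. For instance, when $p=2$ and $\nu=1$,
the rate $R^{-5/2}$ requires $R^3$ vectors and is attained with that many, up to
logarithms.
\end{itemize}

\textbf{Organization.} Section~\ref{sec:setup} describes the model.
Sections~\ref{sec:volume}--\ref{sec:method} take up the three questions, and
Section~\ref{sec:end} combines the answers. The appendices contain the proofs.

\section{Problem Formulation and Communication Model}
\label{sec:setup}

The server knows $\Z$, $F_1$ and the constants of the problem class. The
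operator $F_1$ is continuous and need not be monotone. The residual $G$ is
continuously differentiable near $\Z$.

\subsection{Communication model}

A \emph{query} consists of a point $z\in\Z$ and, for a product, a direction
$s\in\R^d$. It returns one of
\[
  G(z),\qquad \nabla G(z)s,\qquad \nabla G(z)^{\T}s .
\]
In the accounting of~\cite{src}, each is one reduction of $Md$ scalars, and a
full Jacobian counts as $d$ queries. The transposed product is an addition to
that model. For saddle operators it is nothing new, since
$\nabla G^{\T}=D_{\rm sp}\nabla G\,D_{\rm sp}$ with
$D_{\rm sp}=\operatorname{diag}(I,-I)$.

A \emph{round} is a batch of queries chosen from the answers of earlier rounds
and a random seed. Computation at the server is exact and free. No span
condition is imposed.

\subsection{Complexity measures}

An \emph{$(R,V)$-method} uses at most $R$ rounds and at most $V$ queries in
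total, and outputs $\widehat z\in\Z$. It thus transmits at most $MdV$ scalars.
Empty rounds can be deleted, so we assume $V\ge R$.

\subsection{The residual operator}

Let $\norm{\cdot}_p$ be the $\ell_p$ norm of the singular values. The cases
$p=1,2,\infty$ are the nuclear, Frobenius and operator norms. For
$p\in[1,\infty]$ and $\nu\in[0,1]$, an instance is \emph{$(p,\nu)$-similar} if
\begin{equation}
  \norm{\nabla G(x)}_p\le\beta,\qquad
  \norm{\nabla G(x)-\nabla G(y)}_p\le2\beta\bigl(\norm{x-y}/D\bigr)^{\nu}
  \qquad(x,y\in\Z).
  \label{eq:class}
\end{equation}
For $\nu=0$ the second condition follows from the first, so $(\infty,0)$ is
ordinary similarity.

Let $\mathcal E(R,V)$ be the infimum of all $\varepsilon$ such that some
$(R,V)$-method has $\Gap(\widehat z)\le\varepsilon$ with probability at least
$2/3$ on every $(p,\nu)$-similar instance in every dimension. Define
$\mathcal E_{\det}(R,V)$ in the same way for deterministic methods.

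For models built from a few linear predictors, the statistical estimate
$\beta=O(n^{-1/2})$ holds in the class $(2,1)$ with no dependence on $d$.

\begin{pro}[Sampled data]
\label{pro:data}
Let $\Z$ lie in the unit ball and take $D=2$. Let $F$ be an average of terms
$U_j\varphi_j(U_j^{\T}z)$, where $U_j\in\R^{d\times r}$, $\norm{U_j}_{\op}\le1$,
and the first three derivatives of $\varphi_j:\R^r\to\R^r$ are bounded by $1$.
If $F_1$ averages $n$ terms drawn independently and uniformly, then
\eqref{eq:class} holds for $(p,\nu)=(2,1)$ with a constant $\beta$ satisfying
$\E\beta\le C_rn^{-1/2}$.
\end{pro}

\section{Bilinear games: the price of curvature}
\label{sec:volume}

The first question already arises for a constant Jacobian. All our hard
instances have $F_1=0$. For any $M\ge2$ they are realized by the monotone
workers $F_i=F/(1-w_1)$, $i>1$.

\begin{teo}[Volume bound]
\label{thm:volume}
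There are absolute constants $c,C>0$ with the following property. Let
$1\le R\le V$, $d\ge CV$ and $p\in[1,\infty]$. For every $(R,V)$-method there is
a bilinear saddle problem in $\R^d$, $(p,\nu)$-similar for all $\nu$, on which
\[
  \Gap(\widehat z)\ge\frac{c\,\beta D^2}{R\,V^{1/p}}
\]
with probability at least $1/2$.
\end{teo}

Taking $p=\infty$ gives the answer under ordinary similarity.

\begin{cor}[Operator-norm similarity]
\label{cor:op}
Suppose that an $(R,V)$-method has $\Gap<c\beta D^2/R$ with probability at least
$2/3$ on every bilinear problem in $\R^d$ with $\norm{\nabla G}_{\op}\le\beta$.
Then $V>d/C$, so its budget is $\Omega(Md^2)$ scalars.
\end{cor}

The standard lower bounds for linear systems count products and not
rounds~\cite{bhsw,dem}. The reduction to block Krylov methods~\cite{chewi} needs
a dimension superlinear in the number of products, which would inflate the
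Schatten norm. Here the method may see a constant fraction of the matrix. We
follow the conditional mean of the solution of a random unitary system and show
that one batch adds only $O(1)$ to its expected squared norm.

\section{Low rank alone: a one-sided softmax}
\label{sec:rounds}

For finite $p$, the bound of Theorem~\ref{thm:volume} tends to zero as $V$
grows. Nonlinear operators have a second obstruction, because the few important
directions of the Jacobian can move with the point.

\begin{teo}[Round bound]
\label{thm:rounds}
There are absolute constants $c,C>0$ with the following property. Let
$3\le R\le V$, $\nu\in[0,1]$ and $d\ge CR^3\log^{10}\!R\,\log V$. For every
$(R,V)$-method there is a monotone instance on a ball in $\R^d$,
$(p,\nu)$-similar for all $p\ge1$, on which
\[
  \Gap(\widehat z)\ge\frac{c\,\beta D^2}{R^{1+3\nu/2}\log^{11}\!R}
\]
with probability at least $1/2$. This remains true if every query returns the
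full Jacobian.
\end{teo}

For $\nu=1$ the exponent is that of Zhang et al.~\cite{zhang}, whose smoothness
is measured in operator norm. We need the nuclear norm, so the links of the hard
chain cannot all be strong at the same point.

We start from the maximum of coordinates, as in Nemirovski's parallel lower
bound~\cite{nem94}. The ordinary softmax, used for smoothing in~\cite{garg}, has
a Jacobian of bounded nuclear norm at unit temperature. At that temperature,
however, it gives weight to coordinates that ought to stay hidden. The following
map avoids this by giving up the symmetry of its Jacobian.

\begin{pro}[One-sided softmax]
\label{pro:softmax}
Let $K\ge4$ be a power of two. There are a number $H\ge6$ with
$H=\Theta(\log^5K)$ and a monotone $2$-Lipschitz map $q$ from $\R^K$ to the
probability simplex such that:
\begin{enumerate}
\item[(a)] $q_s(y)>0$ implies $y_s\ge\max_jy_j-H$;
\item[(b)] on the set $\{\max_{s>r}y_s<\max_{s\le r}y_s\}$, the vector $q(y)$ is
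supported on $\{1,\dots,r\}$ and depends only on $y_1,\dots,y_r$;
\item[(c)] at every point of differentiability $\norm{\nabla q(y)}_1\le2K$, and
$\norm{\nabla q(y)}_1\le C\log K$ if all coordinates of $y$ are more than
$HK^{-9}$ apart.
\end{enumerate}
\end{pro}

\section{Residuals of residuals}
\label{sec:method}

We turn to the third question. The method has an outer scheme whose queries are
strongly clustered, and a Jacobian model that pays once per cluster.

\subsection{The model step}

Every operator $P$ below is $F$ plus a known monotone affine map. Let
$X\subset\Z$ be compact and convex, with normal cone $N_X$. A \emph{certified
pair} for $(P,X)$ is a pair $(x,g)$ with $x\in X$ and $g\in P(x)+N_X(x)$. For
$(F,\Z)$ it gives $\Gap(x)\le D\norm g$.

Given $c\in X$, a matrix $B$ and $\lambda>0$, put
\[
  r(x):=G(x)-G(c)-(B+\lambda I)(x-c).
\]
The \emph{model step} queries $G(c)$, solves the VI on $X$ for the now known
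operator $P-r$, and queries $G$ at the solution $x$. A solution exists by
continuity and compactness~\cite{fp}, and $(x,r(x))$ is a certified pair. If
$\norm{\nabla G-B}_{\op}\le\lambda$ on $X$, then $-r$ is monotone, so the local
VI is monotone too, and
\begin{equation}
  \norm{r(x)}\le2\lambda\operatorname{diam}X .
  \label{eq:model}
\end{equation}

\subsection{Nested balls}

Fix integers $k\ge16$ and $h\ge1$, and set
\[
  N=k^h,\qquad \Delta_j=Dk^{-3j/2},\qquad
  \delta_j=2\lambda\Delta_h\bigl(200\sqrt k\bigr)^{h-j}\qquad(0\le j\le h).
\]
Algorithm~\ref{alg} reduces a problem of diameter $\Delta_j$ to about $k$
problems of diameter $\Delta_{j+1}$. The method is $\textsc{Solve}(0,F,\Z,z_0)$
for any $z_0\in\Z$. Calls of depth $h$ are \emph{leaves}.

Zhang et al.~\cite{zhang} showed that $k$ proximal steps can be predicted to
within $k^{-3/2}$ on average, and that this gain can be nested. Restricting
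subproblems to balls follows the idea of Carmon et al.~\cite{ball}. What we need
in addition is part (c) below.

\begin{algorithm}[t]
\caption{$\textsc{Solve}(j,P,X,c)$, where $c\in X$ and $\operatorname{diam}X\le\Delta_j$}
\label{alg}
\begin{algorithmic}[1]
\If{$j=h$} \Return the model step with $(B,\lambda)$, where $B$ is given in Section~\ref{sec:tree}.
\EndIf
\State Let $(x,g)$ be the model step with $(0,\beta)$.
\While{$\gamma:=\norm g>\delta_j$}\Comment{one phase}
  \State $(x_0,g_0)=(x,g)$, \ $\kappa=\gamma/(4\Delta_j)$, \ $\eta=8/(k\kappa)$, \ $\rho=\Delta_{j+1}/2$.
  \For{$t=0,\dots,k-1$}
    \State $P_t(z)=P(z)+\kappa(z-x_0)+(z-x_t)/\eta$, \ $w=v_t=\Pi_X(x_t-\eta g_t)$.
    \Repeat
      \State $c'=w$, \ $(w,e)=\textsc{Solve}\bigl(j+1,P_t,\{z\in X:\norm{z-c'}\le\rho\},c'\bigr)$.
    \Until{$\norm{w-c'}<\rho$}
    \State $x_{t+1}=w$, \ $g_{t+1}=e-(x_{t+1}-x_t)/\eta$.
  \EndFor
  \State $x=x_k$, \ $g=g_k-\kappa(x_k-x_0)$.
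\EndWhile
\State \Return $(x,g)$.
\end{algorithmic}
\end{algorithm}

\begin{pro}[Clustered queries]
\label{pro:balls}
Let $\lambda\ge\beta N^{-3/2}$ and $\ell=2^{15}\lceil\frac52\log_2N\rceil$.
Suppose that every leaf returns a certified pair with $\norm g\le\delta_h$. Then:
\begin{enumerate}
\item[(a)] the output has $\Gap\le2\cdot200^h\lambda D^2/N$;
\item[(b)] there are at most $(\ell k)^j$ calls of depth $j$;
\item[(c)] for $i\ge0$, a set of leaf centers with pairwise distances above
$2^{-i}D$ has at most $\ell^hk\,2^{2i/3}$ elements, and at most $C\ell\,2^i$
elements if $h=1$.
\end{enumerate}
\end{pro}

For small $k$ the leaf centers thus resemble a set of dimension $2/3$.

\subsection{A tree of Jacobian differences}
\label{sec:tree}

Let $I=\lceil\frac32\log_2N\rceil$. The server keeps a list of points for each
level $i=0,\dots,I$. To \emph{locate} $c$ at level $i$, it returns a point of
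that list within distance $2^{-i}D$ of $c$, if there is one. Otherwise it adds
$c$ to the list and returns $c$. A point added at level $i\ge1$ receives a parent
$c^-$, obtained by locating $c$ at level $i-1$. Each stored point carries an
estimate $\widehat E$ of
\[
  E=\nabla G(c)-\nabla G(c^-)\qquad(E=\nabla G(c)\text{ at level }0).
\]
By \eqref{eq:class}, at level $i$
\begin{equation}
  \norm E_p\le4\beta\,2^{-i\nu}.
  \label{eq:increment}
\end{equation}

A leaf locates its center at level $I$. Its matrix $B$ is the sum of the $I+1$
estimates along the chain of parents. Each level therefore learns the residual
of the coarser ones, just as $G$ is the residual of $F_1$.

The randomized method computes $\widehat E$ once, by a low-rank sketch that
takes $O(p)$ rounds. The deterministic method starts from $\widehat E=0$ and
corrects it after each failed directional test, as in~\cite{src}. In both cases
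accuracy $\lambda$ costs about $(\beta2^{-i\nu}/\lambda)^p$ vectors per point of
level $i$. There are about $2^{2i/3}$ such points, which explains the threshold
$p\nu=2/3$.

For $R\ge3$ define, with $C$ depending only on $p$ and $\nu$,
\[
  \Lambda(R)=\begin{cases}(\log R)^C,& \nu=0\text{ or }p\nu\ge1,\\
  \exp\bigl(C\sqrt{\log R\,\log\log R}\bigr),&\text{otherwise.}\end{cases}
\]

\begin{teo}[Upper bound]
\label{thm:upper}
For all $V\ge R\ge3$ there is an $(R,V)$-method that, on every $(p,\nu)$-similar
instance, has
\[
  \Gap(\widehat z)\le\Lambda(R)\,\frac{\beta D^2}{R}\bigl(V^{-1/p}+R^{-3\nu/2}\bigr)
\]
with probability at least $2/3$. For $V=R$ a deterministic method has the same
guarantee.
\end{teo}

\section{End-to-end communication}
\label{sec:end}

\begin{teo}[Rounds versus vectors]
\label{thm:main}
For all $p\in[1,\infty]$, $\nu\in[0,1]$ and $V\ge R\ge3$,
\[
  c\left(V^{-1/p}+\frac{R^{-3\nu/2}}{\log^{11}\!R}\right)
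  \le\frac{R\,\mathcal E(R,V)}{\beta D^2}
  \le\Lambda(R)\left(V^{-1/p}+R^{-3\nu/2}\right).
\]
The same bounds hold for $\mathcal E_{\det}(R,V)$ with $R^{-1/p}$ in place of
$V^{-1/p}$.
\end{teo}

The deterministic certificate of~\cite{src} uses its products one after another.
The last statement shows that, in high dimension, no deterministic batching can
improve the exponent of the best sequential rate. Table~\ref{tab} lists some
cases.

\begin{table}[t]
\caption{Dimension-free minimax gap in units of $\beta D^2$, up to $R^{o(1)}$.}
\label{tab}
\centering\small
\begin{tabular}{lccc}
\hline
Similarity $(p,\nu)$ & One vector per round & Any number of vectors & Vectors needed for it\\
\hline
$(\infty,\nu)$ or $(p,0)$ & $R^{-1}$ & $R^{-1}$ & $R$\\
$(2,1/3)$ & $R^{-3/2}$ & $R^{-3/2}$ & $R$\\
$(2,1)$ & $R^{-3/2}$ & $R^{-5/2}$ & $R^3$\\
$(1,1)$ & $R^{-2}$ & $R^{-5/2}$ & $R^{3/2}$\\
\hline
\end{tabular}
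\end{table}

\begin{cor}[Latency and bandwidth]
\label{cor:time}
Let a vector take one unit of time and a synchronization take $\tau\ge1$ units.
Put $Q=\beta D^2/\varepsilon$. For fixed $p<\infty$ and $\nu$, the least value of
$\tau R+V$ with $\mathcal E(R,V)\le\varepsilon$ is
\[
  Q^{o(1)}\left(\tau Q^{2/(2+3\nu)}+(\tau Q)^{p/(p+1)}\right)
\]
as $Q\to\infty$, uniformly in $\tau$.
\end{cor}

\section{Limitations}

\emph{(i)} The lower bounds concern the queries of Section~\ref{sec:setup}. They
do not cover arbitrary messages computed by the workers, and
Theorem~\ref{thm:rounds} uses that query points lie in $\Z$.
\emph{(ii)} The trade-off is dimension-free. Faster methods may exist when $d$ is
below the thresholds of Theorems~\ref{thm:volume} and~\ref{thm:rounds}.
\emph{(iii)} For finite $p$, the H\"older condition in \eqref{eq:class} is
stronger than the operator-norm smoothness of the residual assumed
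in~\cite{src}. We do not determine the rate when the two conditions in
\eqref{eq:class} use different norms.
\emph{(iv)} The server solves VIs involving $F_1$ exactly. In the deterministic
variant these need not be monotone.
\emph{(v)} The method needs $\beta,D,p,\nu$ and full participation. Its constants
are large, and we make no claim about practical speed.

\section{Conclusion}

Under Schatten similarity, the first-order bound $\beta D^2/R$ improves by the
factor $V^{-1/p}+R^{-3\nu/2}$ and, up to $R^{o(1)}$, by no more. The first term
is the error of a rank-$V$ model of one Jacobian. The second is the change of the
Jacobian over the distance to which a step can be predicted. Following a moving
Jacobian costs essentially nothing beyond these two terms. It remains open
whether the factor $R^{o(1)}$ can be removed, and what the trade-off is in the
mixed class of limitation (iii).

\appendix

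\section{Proof of the volume bound}

Replacing $F(z)$ by $aF(z/s)$ and $\Z$ by $s\Z$ preserves $\Gap/(\beta D^2)$, so
the lower bounds may use any convenient $\beta$ and $D$. It also suffices to give
a random instance on which every deterministic method fails with probability at
least $1/2$.

\begin{proof}[Proof of Theorem~\ref{thm:volume}]
\emph{The instance.} Let $K=\lceil C_1R\rceil$ and $n=\lceil C_2V\rceil$. The
absolute constant $C_1$ is fixed at the end, and $C_2$ is then taken large; in
particular $n\ge128K$. Let $W$ be Haar distributed on the unitary group
$\mathrm U(n)$, fix a unit vector $b\in\mathbb C^n$, and put
\[
  \theta=\sqrt{1-1/K},\qquad A=I-\theta W,\qquad x^\star=A^{-1}b .
\]
Consider the game $\re\ip{y}{Ax-b}$ on $\norm x,\norm y\le2\sqrt K$, viewed in
$\R^{4n}$ and padded with zeros to dimension $d$. Then $F(x,y)=(A^*y,\,b-Ax)$,
$D^2=32K$, and we may take $\beta=2(4n)^{1/p}$. We show that $\Gap\ge1/6$ with
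probability at least $1/2$, which implies the theorem.

\emph{What the method knows.} Each query is answered by one product with $W$ and
one with $W^*$. Split each round into a batch for $W$ and a batch for $W^*$. At
the end, also reveal $W\widehat x$, where $\widehat z=(\widehat x,\widehat y)$.
This makes $2R+1$ batches and at most $2V+1\le n/2$ products.

At any time $W$ is known on a subspace $S$. Put $S'=WS$ and $T=WP_S$, where $P_S$
is the orthogonal projector. By invariance of Haar measure and induction,
$W'=W-T$ is conditionally a Haar isometry from $S^\perp$ onto $S'^\perp$. The
next batch replaces $T$ by $T+E$, where $E=W'\Pi$ or $E=\Pi W'$. Here $\Pi$ is a
known projector of rank at most $V$ inside $S^\perp$ or $S'^\perp$, respectively.

Let $\Psi=(I-\theta T)^{-1}$ and $x=\Psi b$. Since
$\norm{T+\zeta E}_{\op}\le\max\{1,|\zeta|\}$, the inverse of
$I-\theta(T+\zeta E)$ is analytic for $|\zeta|<1/\theta$. The next value of $x$
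therefore satisfies
\begin{equation}
  x_+-x=\sum_{j\ge1}\theta^j(\Psi E)^jx .
  \label{eq:series}
\end{equation}
The conditional law of $W'$ is invariant under multiplication by a unit complex
number. Hence the terms of \eqref{eq:series} have conditional mean zero and are
orthogonal in $L^2$. The same argument with $E=W'$ shows that $\Psi$ is the
conditional mean of $A^{-1}$. In particular $\E\Psi=I$, and the successive values
of $x$ form a martingale that starts at $b$ and is closed by $x^\star$.

\emph{An energy identity.} If $y=\Psi v$, then $y-v=\theta Ty$, so
$\norm{y-v}^2=\theta^2\norm{P_Sy}^2$. Equivalently,
\begin{equation}
  K^{-1}\norm{P_Sy}^2+\norm{P_{S^\perp}y}^2=2\re\ip vy-\norm v^2 .
  \label{eq:energy}
\end{equation}
Put $L=\Psi P_{S'^\perp}$, $\Sigma=P_{S^\perp}L$ and $o=P_{S^\perp}x$. We draw
three consequences.

First, if $v\perp S'$, then $\ip vy=\norm v^2$. Hence $\norm\Sigma_{\op}\le1$.

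Second, apply \eqref{eq:energy} to $T^*$ and sum over an orthonormal basis. This
gives $\norm L_2^2\le2\re\tr\Psi-n$, so $\E\norm L_2^2\le n$.

Third, $\norm o^2\le Z:=2\re\ip bx-1$, and $Z$ is a martingale from $1$ to
$Z^\star=\norm{x^\star}^2/K$. We use the identity
$\E|\tr W^j|^2=\min\{j,n\}$ for $j\ge1$~\cite{de}. By conjugation invariance we
may average over $b$, which gives
\[
  \E|\ip b{W^jb}|^2=\frac{n+\min\{j,n\}}{n(n+1)}\le\frac2n .
\]
Therefore $\E(Z^\star-1)^2\le8K/n$. By Doob's inequality, with probability at
least $1-32K/n\ge3/4$,
\begin{equation}
  K/2\le\norm{x^\star}^2\le3K/2\qquad\text{and}\qquad
  \norm o^2\le3/2\ \text{ at all times}.
  \label{eq:good}
\end{equation}

\emph{One batch.} Condition on the past. The $j$th term of \eqref{eq:series}
equals $\theta^jLE(\Sigma E)^{j-1}o$. Let $\omega\le1$ be the operator norm of
$\Pi\Sigma W'\Pi$ if $E=W'\Pi$, and of $\Pi W'\Sigma\Pi$ if $E=\Pi W'$. For
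$i\ge1$, both $(\Sigma E)^i$ and $(E\Sigma)^i$ have norm at most $\omega^{i-1}$.

For fixed vectors $u,v$ of norm at most one,
$\Pr(|\ip u{W'v}|>1/4)\le(15/16)^{n/2-1}$. The unit sphere of the range of $\Pi$
has a $\frac14$-net with at most $9^{2V}$ points, and $\omega$ is at most twice
the largest pairing over this net. For large $C_2$ we obtain
$\Pr(\omega>1/2)\le e^{-n/100}$.

Fix a vector $a$ and let $f_j(W')=\ip a{E(\Sigma E)^{j-1}o}$. The product rule
bounds its gradient in the Frobenius metric by
$j\,\omega^{\max\{j-3,0\}}\norm a\norm o$. Haar measure on $\mathrm U(m)$
satisfies the Poincar\'e inequality
$\operatorname{Var}f\le(C/m)\E\norm{\nabla f}^2$, a consequence of its
logarithmic Sobolev inequality~\cite[Chapter~5]{meckes}. Apply it to the real and
imaginary parts of $f_j$, with $m=\dim S^\perp\ge n/2$. As $f_j$ has mean zero,
\[
  \E|f_j|^2\le\frac Cn\,j^2\bigl(4^{-j}+e^{-n/100}\bigr)\norm a^2\norm o^2 .
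\]
Sum over the columns $a$ of $L^*$ and over $j$, using orthogonality and
$\sum_jj^2\theta^{2j}\le2K^3\le2n^3$. The result is
\begin{equation}
  \E\bigl[\norm{x_+-x}^2\,\big|\,\text{past}\bigr]\le\frac Cn\norm L_2^2\norm o^2,
  \label{eq:batch}
\end{equation}
with $C$ independent of $C_1$ and $C_2$.

\emph{Conclusion.} Stop the martingale $x$ as soon as $\norm o^2>3/2$, and let
$\widetilde x$ be its last value. By \eqref{eq:batch} and $\E\norm L_2^2\le n$,
\[
  \E\norm{\widetilde x}^2\le1+\tfrac32C(2R+1)\le C_3R .
\]
Take $C_1=32C_3$. Markov's inequality gives $\norm{\widetilde x}^2\le K/8$ with
probability at least $3/4$. With probability at least $1/2$ this holds together
with \eqref{eq:good}. Then the martingale was never stopped, and its final value
satisfies $\norm{x^\star-x}\ge\sqrt{K/8}$.

At the end $\widehat x\in S$, so
$\varrho:=A\widehat x-b=(I-\theta T)\widehat x-b$. Hence
$\widehat x-x^\star=A^{-1}\varrho$ and $\widehat x-x=\Psi\varrho$. Both inverses
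have norm at most $1/(1-\theta)\le2K$, so $\norm\varrho\ge1/(12\sqrt K)$. The
point $z=(x^\star,\,2\sqrt K\varrho/\norm\varrho)$ is feasible, and
$\ip{F(z)}{\widehat z-z}=2\sqrt K\norm\varrho\ge1/6$.
\end{proof}

\section{Proof of the round bound}

\subsection{The one-sided softmax}

\begin{proof}[Proof of Proposition~\ref{pro:softmax}]
Put
\[
  L=\log_2K,\quad\delta=K^{-10},\quad\Phi=\log(1+1/\delta),\quad
  A=2\Phi^3L,\quad H=AL+\Phi .
\]
For $0\le l<L$, partition $\{1,\dots,K\}$ into dyadic intervals of length $2^l$.
Let $n(s,j)\le L$ be the number of these partitions that separate $s$ from $j$.
For $q$ in the simplex write $t_s=\sum_{j>s}q_j$ and
$\chi_s=\log(1+q_s/\delta)\in[0,\Phi]$, and define
\begin{equation}
  Y_s(q)=A\sum_{j>s}n(s,j)q_j+t_s(\Phi-\chi_s).
  \qquad\text{Then}\quad0\le Y_s(q)\le Ht_s .
  \label{eq:Y}
\end{equation}

\emph{The map $-Y$ is strongly monotone on the simplex.} Let
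\[
  \kappa_s=1+\frac{t_s}{q_s+\delta}=\frac{t_{s-1}+\delta}{q_s+\delta}.
\]
We claim that
\begin{equation}
  -\ip u{\nabla Y(q)u}\ge\tfrac12\sum_s\kappa_su_s^2
  \qquad\text{whenever }\sum_su_s=0 .
  \label{eq:coercive}
\end{equation}
Let $U_s=\sum_{j>s}u_j$. Let $\mathcal D$ be the sum of $(\sum_{s\in J}u_s)^2$
over all intervals $J$ of the $L$ partitions. A proper initial segment is a
disjoint union of at most $L$ such intervals, so $U_s^2\le L\mathcal D$.

Numbers $a_i$ with zero sum satisfy $-\sum_{i<j}a_ia_j=\frac12\sum_ia_i^2$.
Applying this to every partition, and once more to $u$ itself, gives
\begin{equation}
  -\ip u{\nabla Y(q)u}=\frac A2\mathcal D+\frac\Phi2\norm u^2
  +\sum_s\frac{t_su_s^2}{q_s+\delta}+\sum_s\chi_su_sU_s .
  \label{eq:expand}
\end{equation}
Since $\Phi\ge2$, the two middle terms add up to at least $\sum_s\kappa_su_s^2$.
To bound the last term, note that
\begin{equation}
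  \sum_s\frac{q_s}{t_{s-1}+\delta}
  \le\sum_s\log\frac{t_{s-1}+\delta}{t_s+\delta}=\Phi .
  \label{eq:hazard}
\end{equation}
Also $\chi_s\le\min\{\Phi,q_s/\delta\}$, so $\chi_s^2(q_s+\delta)\le2\Phi^2q_s$.
Hence $\sum_s\chi_s^2/\kappa_s\le2\Phi^3$, and
\[
  \Bigl|\sum_s\chi_su_sU_s\Bigr|\le\tfrac12\sum_s\kappa_su_s^2+\Phi^3L\mathcal D .
\]
The first term of \eqref{eq:expand} absorbs $\Phi^3L\mathcal D$. This proves
\eqref{eq:coercive}.

\emph{Definition of the map.} Let $q(y)$ be the point $q$ of the simplex with
$\ip{y+Y(q)}{q'-q}\le0$ for all $q'$ in the simplex. It exists by continuity and
is unique by \eqref{eq:coercive}. For $q=q(y)$ and $q'=q(y')$, adding the two
inequalities gives
\begin{equation}
  \ip{y'-y}{q'-q}\ge-\ip{Y(q')-Y(q)}{q'-q}\ge\tfrac12\norm{q'-q}^2 .
  \label{eq:coco}
\end{equation}
Thus the map is monotone and $2$-Lipschitz.

\emph{Parts (a) and (b).} The definition says that, for some $\mu$, we have
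$y_s+Y_s(q)\le\mu$ for all $s$, with equality on the support $\mathcal S$ of $q$.
Let $e=\max\mathcal S$. Then $t_e=0$, so $Y_e=0$ and $\mu=y_e$. Since $Y\ge0$,
the index $e$ maximizes $y$. By \eqref{eq:Y},
\begin{equation}
  y_e-y_s=Y_s(q)\le Ht_s\qquad(s\in\mathcal S).
  \label{eq:support}
\end{equation}
This proves (a). On the set in (b) we have $e\le r$, and $Y_s(q)=0$ for $s>r$.
The same $q$ and $\mu$ remain valid when the coordinates after $r$ are changed
within that set. Uniqueness gives (b).

\emph{Part (c).} Let $J=\nabla q(y)$ and $u=Jv$. The entries of $u$ sum to zero.
They vanish outside $\mathcal S$, because there $q_s$ attains its minimum.
Passing to the limit in \eqref{eq:coco} and using \eqref{eq:coercive} gives
$\ip vu\ge\frac12\sum_s\kappa_su_s^2$.

Let $\Theta$ be diagonal, with entries $\kappa_s^{-1/2}$ on $\mathcal S$ and zero
elsewhere. Cauchy--Schwarz yields $\norm{\Theta^\dagger Jv}\le2\norm{\Theta v}$.
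Hence $J=\Theta J_0\Theta$ with $\norm{J_0}_{\op}\le2$, and
\[
  \norm J_1\le2\sum_{s\in\mathcal S}\frac1{\kappa_s}\le2K .
\]
Suppose the coordinates of $y$ are more than $HK\delta$ apart. Then
\eqref{eq:support} gives $t_s>K\delta$ for $s\in\mathcal S\setminus\{e\}$, so
$\sum_{s\in\mathcal S}\delta/(t_{s-1}+\delta)\le2$. Together with
\eqref{eq:hazard} this gives $\norm J_1\le2\Phi+4$.
\end{proof}

\subsection{Smoothing and hiding}

\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
Let $K$ be the least power of two above $R$, and let $a=1/(8K)$. Let
$\xi\in\R^K$ have independent coordinates with density
$a^{-1}\cos^2(\pi\xi_s/2a)$ on $[-a,a]$. The joint density $f$ is $C^1$ and
satisfies $\int\ip{\nabla f}v^2/f=\pi^2\norm v^2/a^2$. Put
\[
  \bar q(y)=\E\,q(\widetilde y),\qquad\widetilde y_s=y_s-s/K+\xi_s .
\]
This map is monotone and takes values in the simplex. By part (a),
\begin{equation}
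  \ip{\bar q(y)}y\ge\max_sy_s-H-2 .
  \label{eq:pair}
\end{equation}
Let $P_r$ keep the first $r$ coordinates, and let
$O_r=\{y:|y_s|<a\text{ for all }s\ge r\}$. On $O_r$ we have
$\widetilde y_s<\widetilde y_r$ for all $s>r$, because $4a<1/K$. By part (b),
\begin{equation}
  \bar q(y)=P_r\bar q(P_ry)\qquad(y\in O_r).
  \label{eq:chain}
\end{equation}

\emph{Regularity.} The coordinates of $\widetilde y$ are independent with
densities at most $8K$. The probability that some two of them are within
$HK^{-9}$ is therefore at most $8HK^{-6}$. Part (c) gives
$\E\norm{\nabla q(\widetilde y)}_1^2\le C\log^2K$ for every $y$.

Now $\nabla\bar q$ is the convolution of $\nabla q$ with a translate of $f$, so
$\norm{\nabla\bar q}_1\le C\log K$. Differentiating $f$ and applying
Cauchy--Schwarz gives $\norm{\partial_v\nabla\bar q}_1\le CK\log K\norm v$. Since
$\min\{1,t\}\le t^\nu$,
\[
  \norm{\nabla\bar q(y)-\nabla\bar q(y')}_1\le C\log K\,\bigl(K\norm{y-y'}\bigr)^\nu .
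\]

Let $U=[u_1,\dots,u_K]\in\R^{d\times K}$ be a uniformly random orthonormal frame.
Let $F(z)=U\bar q(U^{\T}z)$ on the ball $\Z$ of radius $4H\sqrt K$ about the
origin. This instance is monotone. It is $(1,\nu)$-similar, and hence
$(p,\nu)$-similar for all $p$, with
\[
  D=8H\sqrt K,\qquad\beta=C(KD)^\nu\log K .
\]

\emph{One direction per round.} This step is the standard random-frame
argument~\cite{nem94,ws}. Run the method while answering round $r$ with the
operator $F^r(z)=UP_r\bar q(P_rU^{\T}z)$, which depends only on $u_1,\dots,u_r$.
Regard the output as a point of round $R+1\le K$.

The points $z$ of round $r$ depend only on $u_1,\dots,u_{r-1}$. Given these
vectors, each $u_s$ with $s\ge r$ is uniform on the unit sphere of a subspace of
dimension at least $d-K$. Therefore
\[
  \Pr\bigl(|\ip{u_s}z|\ge a\bigr)\le2\exp\Bigl(-\frac{(d-K)a^2}{32H^2K}\Bigr).
\]
There are at most $K^2V$ such pairs $(z,s)$. For the stated dimension, with
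probability at least $1/2$, every point of every round $r$ has $U^{\T}z\in O_r$.
By \eqref{eq:chain}, $F$ and $F^r$ then agree near each query point. The true run
thus coincides with the simulated one, even if full Jacobians are returned. In
particular $|\ip{u_K}{\widehat z}|<a$.

\emph{The gap.} Let $z^\circ=-4H\sum_su_s\in\Z$, $z=(\widehat z+z^\circ)/2$ and
$y=U^{\T}z$. Then $y_K\ge-2H-1$, and \eqref{eq:pair} gives
\[
  \Gap(\widehat z)\ge\ip{F(z)}{z-z^\circ}=\ip{\bar q(y)}y+4H\ge H-3\ge H/2 .
\]
Finally $\beta D^2\le CH^3K^{1+3\nu/2}\log K$, $H=\Theta(\log^5K)$ and $K\le2R$.
\end{proof}

\section{Proof of the upper bound}

\subsection{Nested balls}

\begin{proof}[Proof of Proposition~\ref{pro:balls}]
We show by downward induction that a call of depth $j$ returns a certified pair
with $\norm g\le\delta_j$. Fix a phase at depth $j<h$ and write
$\delta'=\delta_{j+1}$. The parameters satisfy
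\[
  \delta'<\frac\gamma{200\sqrt k},\qquad
  \eta\gamma=\frac{32\Delta_j}k=64\sqrt k\,\rho,\qquad\eta\delta'<\frac\rho2 .
\]

\emph{The inner loop.} Let $x^+$ solve the VI on $X$ for the
$\eta^{-1}$-strongly monotone operator $P_t$. Consider one call with center $c'$
and output $(w,e)$. Suppose $w+\sigma(x^+-w)$ lies in its ball for some
$\sigma\in(0,1]$. Then $\ip{e-P_t(w)}{x^+-w}\le0$, and
\[
  \eta^{-1}\norm{w-x^+}^2\le\ip{P_t(w)}{w-x^+}\le\ip e{w-x^+}.
\]
In this case $\norm{w-x^+}\le\eta\delta'$.

Call the output \emph{far} if $\norm{w-x^+}>\eta\delta'$. By the above, a far
output has $\norm{w-c'}=\rho$ and $\ip{w-c'}{x^+-w}\ge0$. Hence
\[
  \norm{w-x^+}^2\le\norm{c'-x^+}^2-\rho^2 .
\]
After an output that is not far, the next one cannot be far. It lies within
$2\eta\delta'<\rho$ of its center, so the loop stops. The last output is never
far, so the number of calls is at most
\begin{equation}
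  2+\norm{v_t-x^+}^2/\rho^2\le3+2\norm{v_t-x_{t+1}}^2/\rho^2 .
  \label{eq:calls}
\end{equation}
At termination the ball constraint is inactive. Thus $(x_{t+1},g_{t+1})$ is a
certified pair for $P+\kappa(\cdot-x_0)$ on $X$.

\emph{One phase.} Let $u=g_{t+1}-e=(x_t-x_{t+1})/\eta$. Strong monotonicity gives
$\ip{g_{t+1}-g_t}u\le-\kappa\eta\norm u^2$. This can be rewritten as
\[
  \norm{g_{t+1}}^2+\norm{u-g_t}^2+2\kappa\eta\norm u^2\le\norm{g_t}^2+\norm e^2 .
\]
Projection is nonexpansive, so $\eta\norm{u-g_t}\ge\norm{v_t-x_{t+1}}$. Moreover
$2\norm u^2\ge\norm{g_{t+1}}^2-2\norm e^2$ and $\kappa\eta=8/k\le1/2$. Therefore
\[
  (1+8/k)\norm{g_{t+1}}^2+\eta^{-2}\norm{v_t-x_{t+1}}^2\le\norm{g_t}^2+2\delta'^2 .
\]
Here $2k\delta'^2\le\gamma^2/20000$ and $(1+8/k)^k>600$. Consequently
\[
  \norm{g_t}\le2\gamma,\qquad\norm{g_k}\le\gamma/4,\qquad
  \sum_{t<k}\norm{v_t-x_{t+1}}^2\le2\eta^2\gamma^2=2^{13}k\rho^2 .
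\]
The phase ends with a certified pair for $(P,X)$ whose residual has norm at most
$\gamma/4+\kappa\Delta_j=\gamma/2$. By \eqref{eq:calls} it makes at most
$2^{15}k$ calls.

\emph{Parts (a) and (b).} By \eqref{eq:model}, the first phase starts with
$\gamma\le2\beta\Delta_j\le(N\beta/\lambda)\delta_j\le N^{5/2}\delta_j$. There are
thus at most $\lceil\frac52\log_2N\rceil$ phases. This completes the induction
and proves (b). Part (a) follows from $\delta_0=2\cdot200^h\lambda D/N$.

\emph{Part (c).} Let $j\ge0$ be the least integer with $k^{3j/2}\ge2^i$. Then
$k^j\le k\,2^{2i/3}$. If $j\le h$, the leaf centers below one call of depth $j$
lie within $2^{-i}D$ of each other, so the set has at most $(\ell k)^j$ elements.
If $j>h$, the total number of leaves, at most $(\ell k)^h$, is already small
enough.

Now let $h=1$ and join the centers of one phase in order. Each call moves by at
most $\rho$, and $\norm{v_t-x_t}\le2\eta\gamma=64D/k$. The path has length at
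most $2^{15}k\rho+64D\le CD$. It therefore contains at most $1+C2^i$ points of
the set. Sum over the phases.
\end{proof}

\subsection{Learning one difference}

\begin{lem}[Batched sketch]
\label{lem:sketch}
Let $p<\infty$, $m\ge4$ and $E\in\R^{d\times d}$. Using $O(p)$ batches of at most
$2m$ products with $E$ or $E^{\T}$, one can compute $\widehat E$ such that
$\lVert E-\widehat E\rVert_{\op}\le C_0\norm E_pm^{-1/p}$ with probability at
least $1-6e^{-m}$. Here $C_0\ge1$ is an absolute constant.
\end{lem}

\begin{proof}
If $2m\ge d$, query all columns. Otherwise let $q=\lceil p/4\rceil$ and
$A=(EE^{\T})^qE$. Let $\Pi$ project onto the range of $A\Omega$, where $\Omega$
is a $d\times2m$ standard Gaussian matrix. Take $\widehat E=\Pi E$, which needs
$2q+2$ batches. Proposition~8.6 and Corollary~10.9 of~\cite{hmt}, with target
rank and oversampling both equal to $m$, state that with the claimed probability
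\[
  \norm{(I-\Pi)E}_{\op}^{2q+1}\le\norm{(I-\Pi)A}_{\op}
  \le C\sigma_{m+1}(A)+C\Bigl(\frac1m\sum_{j>m}\sigma_j(A)^2\Bigr)^{1/2}.
\]
Put $\sigma=\norm E_pm^{-1/p}$. Then $\sigma_j(E)\le\sigma$ for $j>m$. As
$4q+2\ge p$, we have
$\sum_{j>m}\sigma_j(E)^{4q+2}\le\sigma^{4q+2-p}\norm E_p^p=m\sigma^{4q+2}$. The
right-hand side is thus at most $2C\sigma^{2q+1}$.
\end{proof}

The next lemma is a two-sided form of the correction in~\cite{src}. A related
deflation is used for matrix games in~\cite{kos}.

\begin{lem}[Sequential correction]
\label{lem:correct}
Let $p<\infty$ and $\lambda'>0$. An estimate $\widehat E$ can be maintained
deterministically, with $O(1)$ products per test, so that the test
$\lVert(E-\widehat E)s\rVert\le\lambda'\norm s$ fails at most
$(\norm E_p/\lambda')^p$ times on any sequence of vectors $s$.
\end{lem}

\begin{proof}
Keep two orthonormal families $(u_a)$ and $(w_a)$, initially empty, together with
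$Eu_a$ and $E^{\T}w_a$. Let $Q_u$ and $Q_w$ project onto their orthogonal
complements. The stored products determine $\widehat E=E-Q_wEQ_u$. After a
failure, append $u=Q_us/\norm{Q_us}$ and $w=Q_wEu/\norm{Q_wEu}$. Then
$w^{\T}Eu>\lambda'$. For orthonormal families and $p\ge1$ one has
$\sum_a|w_a^{\T}Eu_a|^p\le\norm E_p^p$, which gives the count.
\end{proof}

\subsection{Counting rounds and vectors}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
One model step with $(0,\beta)$ gives $\Gap\le2\beta D^2$, so we may assume that
$R$ exceeds a constant. If $p=\infty$ or $\nu=0$, use $h=1$, $B=0$ and
$\lambda=\beta$. Proposition~\ref{pro:balls} gives $\Gap\le400\beta D^2/k$ after
$O(k\log k)$ queries, as required. From now on $p<\infty$ and $\nu>0$.

For a parameter $1\le\bar m\le N^{3p\nu/2}$ set
\[
  \lambda=5\beta\bar m^{-1/p},\qquad
  \lambda'=\frac{\lambda}{5(I+1)},\qquad
  m_i=\Bigl\lceil\bigl(4C_0\beta2^{-i\nu}/\lambda'\bigr)^p\Bigr\rceil+m_*,
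\]
where $m_*=\lceil\log(18(I+1)\ell^hN)\rceil=O(\log^2N)$. Note that
$\lambda\ge\beta N^{-3/2}$.

\emph{Accuracy of the randomized method.} Apply Lemma~\ref{lem:sketch} with
$m=m_i$ whenever a point is stored at level $i$. By \eqref{eq:increment}, a
successful sketch has error at most $\lambda'$. Suppose all sketches succeed, and
let $c'$ be the point located by a leaf. The differences along its chain
telescope, so $\norm{\nabla G(c')-B}_{\op}\le\lambda/5$. Every $x$ in the domain
of the leaf has $\norm{x-c'}\le\Delta_h+2^{-I}D\le2\Delta_h$. Hence
\begin{equation}
  \norm{\nabla G(x)-\nabla G(c')}_{\op}\le4\beta N^{-3\nu/2}\le4\lambda/5 .
  \label{eq:leaf}
\end{equation}
By \eqref{eq:model} the leaf returns $\norm g\le\delta_h$, and
Proposition~\ref{pro:balls} applies.

To bound the failure probability, consider the run in which each failed sketch is
replaced by the exact matrix. That run makes at most $(I+1)\ell^hN$ sketches.
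Each uses fresh randomness and fails with conditional probability at most
$6e^{-m_*}$. With probability at least $2/3$ none fails, and the two runs
coincide. The actual method stops at an arbitrary feasible point if a budget
would be exceeded.

\emph{Accuracy of the deterministic method.} After the model step at a leaf with
center $c$, test $s=x-c$ on the $I+1$ estimates of its chain, using
Lemma~\ref{lem:correct}. If a test fails, repeat the step with the corrected $B$.
When all tests pass, $\norm{(\nabla G(c')-B)s}\le\lambda\norm s/5$. Together with
\eqref{eq:leaf} this gives $\norm{r(x)}\le2\lambda\norm s\le\delta_h$. A point of
level $i$ causes at most $m_i$ repetitions during the entire run, and each trial
costs $O(I)$ queries.

\emph{Cost.} Let $n_i$ be the number of points stored at level $i$. They are leaf
centers with pairwise distances above $2^{-i}D$. Proposition~\ref{pro:balls}
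gives $n_i\le\ell^h\min\{N,\,k2^{2i/3}\}$. Since $2^I\le2N^{3/2}$ and
$\bar m\le N^{3p\nu/2}$,
\[
  \bar m\sum_{i=0}^In_i2^{-ip\nu}
  \le2(I+1)\ell^hk\,\bar m\max\{1,N^{1-3p\nu/2}\}
  \le2(I+1)\ell^hk\,(\bar m+N).
\]
If $h=1$ and $p\nu\ge1$, the bound $n_i\le C\ell2^i$ gives the same estimate with
a constant in place of $k$.

Each call makes two value queries for its first model step, and a product with
$E$ takes at most two queries. Both methods therefore use at most
$\Gamma(\bar m+N)$ queries, and the randomized one uses at most $\Gamma N$
rounds, where
\[
  \Gamma=C\ell^hk(\log N)^{p+3}.
\]
The factor $k$ is omitted if $h=1$ and $p\nu\ge1$.

\emph{Parameters.} Take $h=1$ if $p\nu\ge1$, and
$h=\lceil\sqrt{\log R/\log\log R}\rceil$ otherwise. For all $16\le k\le R^{1/h}$,
the quantities $\Gamma$ and $200^h$ are bounded by one number $\bar\Gamma$ of the
form $\Lambda(R)$. Choose
\[
  k=\bigl\lfloor(R/2\bar\Gamma)^{1/h}\bigr\rfloor,\qquad
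  \bar m=\min\{V/2\bar\Gamma,\;N^{3p\nu/2}\}.
\]
For large $R$ we have $k\ge16$, $\bar m\ge1$, and
$2^{-h}R/2\bar\Gamma\le N\le R/2\bar\Gamma$. Both budgets are respected. For the
deterministic method with $V=R$, every query may have its own round.
Proposition~\ref{pro:balls}(a) gives
$\Gap\le10\cdot200^h\beta D^2\bar m^{-1/p}/N$. This is the stated bound after
enlarging the constant in $\Lambda$.
\end{proof}

\section{Remaining proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorems~\ref{thm:volume}--\ref{thm:upper} give everything except the
deterministic lower bound $c\beta D^2R^{-1-1/p}$. For this we use the classical
resisting oracle~\cite{ny}.

Let $K=R+1$ and $d>2V+K$. Let $S$ be the shift on $\R^K$ with $Se_s=e_{s+1}$ and
$Se_K=0$. Consider
\[
  F(z)=U(I-S)U^{\T}z-u_1
\]
on the ball of radius $\sqrt K$. It is monotone, with $\beta=2K^{1/p}$ and
$D^2=4K$. Choose the unit column $u_r$ after seeing round $r$, orthogonal to the
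earlier columns and to all points and directions queried so far. Choose $u_K$
orthogonal to the output as well. The answers of round $r$ involve only
$u_1,\dots,u_r$, so the construction is consistent.

The point $z^\star=\sum_su_s$ is feasible and $F(z^\star)=0$. The vector
$y=U^{\T}(\widehat z-z^\star)$ has $y_K=-1$. Testing the gap at
$(\widehat z+z^\star)/2$ gives
\[
  \Gap(\widehat z)\ge\tfrac14\ip{(I-S)y}y
  =\tfrac18\Bigl(y_1^2+y_K^2+\sum_{s<K}(y_{s+1}-y_s)^2\Bigr)
  \ge\frac18=\frac{\beta D^2}{64K^{1+1/p}} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:time}]
The lower bounds force $R\ge Q^{2/(2+3\nu)-o(1)}$ and $RV^{1/p}\ge cQ$. The
second inequality gives $(\tau R+V)^{1+1/p}\ge c\tau Q$.

Conversely, put $R_0=Q^{2/(2+3\nu)}+(Q^p/\tau)^{1/(p+1)}\le2Q$. For $R\ge R_0$ and
$V=\lceil\tau R\rceil$, Theorem~\ref{thm:upper} gives
$\mathcal E(R,V)\le2\Lambda(R)\varepsilon R_0/R$. This is at most $\varepsilon$
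for some $R=R_0Q^{o(1)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:data}]
We may take for $\beta$ the larger of the suprema of $\ip A{\nabla G(z)}$ and
$\ip A{\partial_v\nabla G(z)}$ over $\norm A_2,\norm z,\norm v\le1$. The
contribution of term $j$ to either expression is a $C_r$-Lipschitz function of
$(U_j^{\T}AU_j,\,U_j^{\T}z,\,U_j^{\T}v)$. This vector consists of $r^2+2r$ linear
functionals, each of norm at most one.

Symmetrize and apply the vector contraction inequality~\cite{maurer}. It bounds
the Rademacher average of $L$-Lipschitz functions of a vector by $\sqrt2L$ times
the sum of the Rademacher averages of its coordinates. Each of these is at most
$n^{-1/2}$ by Cauchy--Schwarz.
\end{proof}

\end{document}
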